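\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\UP}{U_{\mathrm{P}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\gs}{\gamma^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries The Approximation Threshold of Many-Outcome Contracts\\ over Polymatroids with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well optimal contracts can be approximated when an agent with quadratic costs chooses a continuous effort vector in a polymatroid. Outcome probabilities are affine in effort, payments are nonnegative, and the number of outcomes is part of the input. For two outcomes, Klimm, Lippke, and Warode gave a fully polynomial-time approximation scheme, and they left larger outcome spaces open. We show that for separable quadratic costs the threshold is an explicit constant $\gs=0.8237\ldots$: a $(\gs-\varepsilon)$-optimal contract can be computed in polynomial time, and achieving $\gs+\varepsilon$ is NP-hard. The algorithm works on every down-closed rational polytope with a linear optimization oracle. The hardness holds for laminar polymatroids of height two and the cost $\frac12\sum_e x_e^2$.

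Linear contracts guarantee exactly $3/4$ of the optimum in this model, and the share $1/4$ always suffices. If the quadratic cost may have positive cross terms, so that activities are substitutes, then beating $3/4$ by a constant is NP-hard. More generally, for convex costs homogeneous of integer degree $p\ge2$, the fixed share $(p-1)^{p-1}/p^p$ attains the best constant factor achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

A principal who delegates work usually sees its results and not the effort behind them. A contract attaches a payment to each possible result, and the agent then divides its effort in whatever way serves it best. When the job consists of several activities, paying for one measure of performance can draw effort away from the others. Since the work of Holmstr\"om and Milgrom~\cite{HM91}, a central question has therefore been how a contract should use the many imperfect signals that the work produces.

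The simplest answer is a \emph{linear contract}, which ignores every signal except the reward and hands the agent a share of it. Linear contracts are robust~\cite{Car15}, and with two outcomes they are optimal. With more outcomes and finitely many actions, they can lose a factor equal to the number of actions~\cite{DRT19}.

Klimm, Lippke, and Warode~\cite{KLW26} recently studied the complexity of contracts for \emph{continuous} effort. Their agent chooses a point in a polymatroid, which models shared capacities such as nested time budgets. For two outcomes and separable quadratic costs, they show that exact optimization is NP-hard and that an FPTAS exists. Their approximation scheme searches over a single share, and they list larger outcome spaces as an open problem. There the principal has one payment per outcome, its utility is not concave in these payments, and the actions cannot be enumerated. We ask: \emph{What fraction of the optimal utility can a principal secure in polynomial time, and does it have to go beyond linear contracts to do so?}

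We answer both questions for quadratic costs. The agent chooses $x$ in a polymatroid $K$ at a cost $c(x)$, and an outcome is drawn from a distribution $q(x)$ on an explicitly listed finite set. As in~\cite{KLW26}, the distribution is affine in $x$, both parties are risk-neutral, and payments are nonnegative. The answer turns on whether effort on one activity can raise the marginal cost of another.

\begin{description}
\item[Separable quadratic costs $c(x)=\sum_e\beta_ex_e^2/2$.]
The approximation threshold is the constant $\gs=0.8237\ldots$ of Definition~\ref{def:gamma}. A $(\gs-\varepsilon)$-optimal contract can be computed in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm:alg}). The algorithm also handles all down-closed rational polytopes with a linear optimization oracle, and positive definite costs with nonpositive cross terms. Achieving $\gs+\varepsilon$ is NP-hard, even if all $\beta_e$ equal $1$ and the polymatroid is laminar of height two (Theorem~\ref{thm:hard}). Linear contracts guarantee only $3/4$ (Theorem~\ref{thm:share}).

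\item[Positive definite quadratic costs $c(x)=x^\top Qx/2$.]
The threshold drops to $3/4$. Paying a quarter of the reward secures this fraction on every compact convex action set containing zero (Theorem~\ref{thm:share}). Achieving $3/4+\varepsilon$ is NP-hard already on partition polymatroids (Theorem~\ref{thm:subst}).

\item[Convex costs homogeneous of degree $p$.]
For every $p>1$, the share $\alpha_p=(p-1)^{p-1}/p^p$ secures the fraction $1-\alpha_p$ (Theorem~\ref{thm:share}). For every integer $p\ge2$, approximating the optimal utility within $1-\alpha_p+\varepsilon$ is NP-hard (Theorem~\ref{thm:subst}).
\end{description}

So when activities compete only for capacity, an efficient principal can use the additional signals to improve on the guarantee of linear contracts, and we determine by how much. When they also compete through the cost function, no efficient method has a better constant guarantee than a contract that needs no knowledge of the capacities, the cost coefficients, or the outcome probabilities. The lower bounds assume only $\mathrm{P}\ne\mathrm{NP}$.

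\paragraph{Techniques.}
Suppose that a contract induces the action $y$, and subtract from the expected payment the linear function given by the marginal costs at $y$. For separable costs, the difference is nonnegative on $K$ and largest at $y$. We keep a lower and an upper bound on this difference and forget where the upper bound is attained. This gives a convex quadratic relaxation of the principal's problem.

The action $y$ found by the relaxation need not be implementable. We round it by computing the cheapest action that produces every outcome with at least $\lambda$ times its probability under $y$. The Lagrange multipliers of these covering constraints form a contract. Its utility is controlled by one convex function of $\lambda$, so the analysis becomes an extremal problem in one dimension, whose value is $\gs$.

For the lower bound, we realize the extremal function by a laminar polymatroid of constant size. On it, a suitable random vector of per-unit prices earns almost $1/\gs$ times as much as any linear contract, although its mean is the price vector of a linear contract. A reduction from Label Cover turns every example of this kind into a hardness result (Theorem~\ref{thm:gadget}). A satisfying labeling lets the principal reproduce the random prices across many copies of the example. Without a good labeling, the principal must spread its payments over many signals, and the prices average out.

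\paragraph{Related work.}
The closest work is~\cite{KLW26}, whose model is the two-outcome case of ours. We also use their first-order inequality for homogeneous costs. If each activity has its own signal and can be priced separately, homogeneous costs make the principal's problem a concave program, as shown by Roth, Ullman, and Wu~\cite{RUW16} and by Zuo~\cite{Zuo24,Zuo26}. Our relaxation adds to their objective a term for the rent caused by signals that do not separate the activities. Computing the cheapest contract for a given action goes back to Grossman and Hart~\cite{GH83}.

For finitely many actions and a random type of the agent, Guruganesh, Schneider, and Wang~\cite{GSW21} and Castiglioni, Marchesi, and Gatti~\cite{CMG21} prove hardness of approximation. The latter paper compares linear contracts with all efficiently computable ones and shows that their worst-case losses have the same order. No constant factor is achievable in that setting. Part of our extremal function is an equal-revenue curve in the sense of~\cite{DRT19}.

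Fixed shares with ratio guarantees appear in Hurwicz and Shapiro~\cite{HS78} and, for procurement, in Bergemann, Heumann, and Morris~\cite{BHM25}. Hu and Zhou~\cite{HZ} obtain the factor $3/4$ for the best fixed commission of a platform facing concave supply curves. Our proof for the share $1/4$ follows the variational proof~\cite{CSS08} of the price of anarchy $4/3$ in selfish routing~\cite{RT02}, and the tight example is an analogue of Pigou's network.

Our reduction indexes copies of a gadget by functions on the labels, as in the long code~\cite{BGS98}, and follows the general plan of turning a gap of a relaxation into hardness~\cite{Rag08}. The activities that enforce consistency of the labels were suggested by the max-min covering problems of Feige, Jain, Mahdian, and Mirrokni~\cite{FJMM07}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Polymatroids and notation.}
Let $E$ be a finite set of activities. We identify a polymatroid with its polytope $\{x\in\R^E_{\ge0}:\sum_{e\in S}x_e\le f(S)\text{ for all }S\subseteq E\}$, where $f$ is normalized, monotone, and submodular. It is \emph{laminar} if it is described by capacities on sets that are pairwise nested or disjoint. Its \emph{height} is then the largest number of these sets in a chain, and height one gives a \emph{partition polymatroid}. A set $K\subseteq\R^E_{\ge0}$ is \emph{down-closed} if $0\le x'\le x\in K$ implies $x'\in K$. Polymatroids are down-closed.

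Algorithms access a rational polytope through a linear optimization oracle and a bound on the bit length of its vertices. This bound counts towards the input size. For a polymatroid with a value oracle, the greedy algorithm provides the optimization oracle~\cite{Edm70}. All other data are rational and given explicitly.

\paragraph{Contract model.}
The action set $K\subseteq\R^E_{\ge0}$ is compact and convex and contains zero. There are a finite set $\Omega$ of outcomes, rewards $v\in\R^\Omega_{\ge0}$, and an affine map $q\colon\R^E\to\R^\Omega$ such that $q(x)$ is a probability distribution for every $x\in K$. The expected reward is $r(x):=v^\top q(x)$. A \emph{contract} is any vector $t\in\R^\Omega_{\ge0}$. The agent chooses a \emph{best response} $x$, which maximizes $t^\top q(x)-c(x)$ over $K$, and the principal obtains
\[
\UP(t):=(v-t)^\top q(x).
\]
Ties, which do not occur for strictly convex costs, are resolved for the principal. Let $\OPT:=\sup_t\UP(t)$. A contract is \emph{$\gamma$-optimal} if $\UP(t)\ge\gamma\,\OPT$. The \emph{linear contract} with share $\alpha\in[0,1]$ is $\alpha v$. We say that approximating $\OPT$ within $\gamma$ is NP-hard if it is NP-hard to distinguish $\OPT\ge\vartheta$ from $\OPT<\gamma\vartheta$ for a given $\vartheta>0$.

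A cost $c\colon\R^E_{\ge0}\to\R_{\ge0}$ is \emph{homogeneous of degree $p>1$} if it is continuous and convex and $c(sx)=s^pc(x)$ for all $s\ge0$. It is \emph{quadratic} if $c(x)=x^\top Qx/2$ for a symmetric positive definite matrix $Q$. We then write $\ip{x}{y}:=x^\top Qy$ and $\|x\|^2:=\ip{x}{x}=2c(x)$. A quadratic cost has \emph{no substitutes} if $Q_{ee'}\le0$ for all $e\ne e'$. This includes the \emph{separable} case of a diagonal $Q$. For quadratic costs, $y\in K$ is the best response to $t$ if and only if
\begin{equation}\label{eq:foc}
t^\top\bigl(q(x)-q(y)\bigr)\le\ip{y}{x-y}\qquad\text{for all }x\in K.
\end{equation}

\paragraph{Warm-up: linear contracts.}
Let the cost be quadratic, and let a contract $t$ induce $y$. Taking $x=0$ in \eqref{eq:foc} shows that the expected payment is at least $\|y\|^2$, so $\UP(t)\le r(y)-\|y\|^2$. If $x$ is the response to the share $1/4$, then \eqref{eq:foc} for that contract gives $r(y)-r(x)\le4\ip{x}{y-x}\le\|y\|^2$. Hence $r(x)\ge\UP(t)$, and the principal keeps three quarters of $r(x)$. Appendix~\ref{app:prelim} extends this argument to every degree.

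\begin{theorem}\label{thm:share}
For homogeneous costs of degree $p>1$, the linear contract with share $\alpha_p:=(p-1)^{p-1}/p^p$ is $(1-\alpha_p)$-optimal, however the agent breaks ties. For $p=2$, no constant larger than $3/4$ is guaranteed by the best linear contract, even for $K=[0,1]^2$, separable quadratic costs, and three outcomes.
\end{theorem}

\section{Approximation for quadratic costs}\label{sec:alg}

To pass $3/4$, the principal must pay for signals other than the reward. We first define the constant that it can reach.

\begin{definition}\label{def:gamma}
For $0<\lambda_0\le\lambda_1\le1$ and $k>1/2$, let
\[
B:=\lambda_1-\lambda_0+k(1-\lambda_1),\qquad
\Lambda:=\ln\frac{\lambda_1}{\lambda_0}+k\,\frac{1-\lambda_1}{\lambda_1},\qquad
\kappa:=\frac{k^2}{4k-2}.
\]
The triple $(\lambda_0,\lambda_1,k)$ is \emph{admissible} if $\kappa+B^2/2\le B(1+\lambda_0)$. Let $\gs$ be the supremum of $B/\Lambda$ over all admissible triples.
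\end{definition}

Lemmas~\ref{lem:attained} and~\ref{lem:numeric} show that $0.8237<\gs<0.8238$. The results of this section are proved in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:alg}
Let $K$ be a down-closed rational polytope with a linear optimization oracle, and let the cost be quadratic with no substitutes. For every $\varepsilon\in(0,1)$, a $(\gs-\varepsilon)$-optimal contract can be computed in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

The assumptions of the theorem are in force for the rest of this section. The algorithm starts from the relaxation
\begin{equation}\label{eq:relax}
\begin{aligned}
\max\quad&r(y)-\|y\|^2-R\\
\text{subject to}\quad&0\le t^\top q(x)-\ip{y}{x}\le R\quad\text{for all }x\in K,\\
&y\in K,\quad t\in\R^\Omega_{\ge0},\quad R\in\R.
\end{aligned}
\end{equation}
The variable $R$ stands for the part of the payment that exceeds the unavoidable amount $\|y\|^2$. The objective is concave, and the constraints are linear in $(y,t,R)$. The upper bound comes from \eqref{eq:foc}. The lower bound is the only place where we use that $K$ is down-closed and that there are no substitutes.

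\begin{lemma}\label{lem:relax}
The optimal value of \eqref{eq:relax} is at least $\OPT$.
\end{lemma}

Fix a feasible solution $(y,t,R)$, and let $M:=r(y)$ and $Y:=\|y\|$. The contract $t$ need not induce $y$, and we use it only in the analysis. For $\lambda\in[0,1]$, consider the covering problem
\begin{equation}\label{eq:cover}
\xi(\lambda):=\min\bigl\{\|x\|:x\in K,\ q(x)\ge\lambda\,q(y)\bigr\},
\end{equation}
and let $x_\lambda$ be its unique solution. Throughout, $\xi'$ denotes the right derivative.

\begin{lemma}\label{lem:cover}
The function $\xi$ is convex and nondecreasing, and
\begin{equation}\label{eq:profile}
\xi(1)\le Y,\qquad Y\xi(\lambda)\ge\lambda Y^2-R\quad\text{for all }\lambda\in[0,1].
\end{equation}
For every $\lambda\in[0,1)$, some contract induces $x_\lambda$ and gives the principal at least
\begin{equation}\label{eq:u}
u(\lambda):=\lambda\bigl(M-\xi(\lambda)\xi'(\lambda)\bigr).
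\end{equation}
\end{lemma}

If $u$ is small on an interval, then $\xi^2$ grows quickly there. The two bounds in \eqref{eq:profile} leave little room for such growth, and each admissible triple quantifies this.

\begin{lemma}\label{lem:extremal}
Let $M,R\in\R$ and $Y\ge0$, let $\xi\colon[0,1]\to\R_{\ge0}$ be any convex function satisfying \eqref{eq:profile}, and define $u$ by \eqref{eq:u}. For every admissible triple with $\lambda_1<1$,
\[
\sup_{\lambda\in[\lambda_0,\lambda_1]}u(\lambda)\ \ge\ \frac{B}{\Lambda}\,\bigl(M-Y^2-R\bigr).
\]
\end{lemma}

For example, $(4/5,4/5,3)$ is admissible and has $B/\Lambda=4/5$. So the single choice $\lambda=4/5$ already gives a $4/5$-optimal contract. The full algorithm has three steps.
\begin{enumerate}
\item Compute an optimal action $y$ of \eqref{eq:relax}.
\item With $J:=\lceil200/\varepsilon\rceil$, compute $x_\lambda$ and the cheapest contract that induces it for every $\lambda\in\{0,1/J,\dots,(J-1)/J\}$.
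\item Return the best of these contracts.
\end{enumerate}

The theorem also covers a single contract offered to an agent whose type $\theta$ is drawn from an explicitly given finite distribution $\nu$. If every type $(K_\theta,c_\theta,q_\theta)$ satisfies the assumptions, so does the instance with action set $\prod_\theta K_\theta$, cost $\sum_\theta\nu_\theta c_\theta$, and outcome distribution $\sum_\theta\nu_\theta q_\theta$. Each contract has the same expected utility in both descriptions.

\section{Hardness for quadratic costs}\label{sec:hard}

The constant $\gs$ arose from one relaxation and one way of rounding it. We now show that no efficient algorithm has a larger constant guarantee. Appendix~\ref{app:hard} contains the proofs.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$, approximating $\OPT$ within $\gs+\varepsilon$ is NP-hard, even for laminar polymatroids of height two and $c(x)=\frac12\sum_ex_e^2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a $(\gs+\varepsilon)$-optimal contract on all such instances.
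\end{theorem}

The reduction uses many copies of one small instance. We describe it by the \emph{prices} that a contract puts on a unit of effort in each activity.

\begin{definition}\label{def:gadget}
A \emph{gadget} consists of a rational polymatroid $K_0\subseteq[0,1]^{E_0}$, a continuous strictly convex cost $c_0\ge0$ with $c_0(0)=0$, rewards $m\in\Q^{E_0}_{\ge0}$, and price vectors $\pi^1,\dots,\pi^d\in\Q^{E_0}_{\ge0}$ whose average is $\bar\alpha m$ for some $\bar\alpha\ge0$. For $\pi\in\R^{E_0}$, let $x(\pi)$ maximize $\pi^\top x-c_0(x)$ over $K_0$, and let $U_0(\pi):=(m-\pi)^\top x(\pi)$. The \emph{linear value} and the \emph{mixed value} of the gadget are
\[
\Lin:=\max_{\alpha\in[0,1]}U_0(\alpha m),\qquad\Mix:=\frac1d\sum_{l=1}^dU_0(\pi^l).
\]
\end{definition}

In a \emph{direct sum}, the action set is the product of the action sets of the summands, and the costs add.

\begin{theorem}\label{thm:gadget}
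Fix a gadget with $\Mix>0$, an integer $p\ge2$, and $\varepsilon>0$. There is a polynomial-time reduction from an NP-hard problem that outputs a number $N$ and an instance such that $\OPT\ge N(\Mix-\varepsilon)$ for yes-instances and $\OPT\le N(\Lin+\varepsilon)$ for no-instances. Its action set and cost are the direct sum of $N$ copies of $(K_0,c_0)$ and a partition polymatroid with cost $\sum_ex_e^p/p$.
\end{theorem}

It remains to find gadgets whose ratio $\Lin/\Mix$ approaches $\gs$. They come from a function for which Lemma~\ref{lem:extremal} is tight, with $Y=1$.

\begin{proposition}\label{prop:tight}
There are $R\in[0,1)$, $M>1+R$, and a convex function $\xi\colon[0,1]\to[0,1]$ with the following properties. It vanishes on $[0,R]$, has slope at least $1$ on $(R,1)$, and satisfies $\xi(1)=1$. The function $C:=\xi^2/2$ is continuously differentiable, and
\[
\lambda\bigl(M-C'(\lambda)\bigr)\le\gs(M-1-R)\qquad\text{for all }\lambda\in[0,1].
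\]
\end{proposition}

The gadget has one large activity and many small, almost costless ones, which share one unit of capacity. Their rewards are chosen so that producing the reward $\lambda M$ costs about $C(\lambda)$. A linear contract pays for the small activities, which then crowd out the large one, and it earns at most about $\gs(M-1-R)$. The mixed prices concentrate the whole payment for the small activities on a rare event. This costs about $R$ in expectation. Outside that event, the large activity runs at full capacity and earns about $M-1$.

\section{Substitutes and homogeneous costs}\label{sec:subst}

If the cost depends mainly on the total effort in a group of activities, a price on any one of them elicits the effort of the whole group. Choosing this activity at random makes all mean prices small. This gives a gadget in which the bound of the warm-up is asymptotically tight, as we verify in Appendix~\ref{app:subst}.

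\begin{theorem}\label{thm:subst}
For every integer $p\ge2$ and every $\varepsilon>0$, approximating $\OPT$ within $1-\alpha_p+\varepsilon$ is NP-hard for partition polymatroids and polynomial costs that are homogeneous of degree $p$ and strictly convex on $\R^E_{\ge0}$. In particular, for quadratic costs, finding a $(3/4+\varepsilon)$-optimal contract is NP-hard.
\end{theorem}

The assumption on substitutes in Theorem~\ref{thm:alg} therefore cannot be dropped unless $\mathrm{P}=\mathrm{NP}$.

\section{Conclusion and open problems}

With many outcomes and affine outcome probabilities, contract design over polymatroids has the approximation threshold $\gs$ for separable quadratic costs and $3/4$ for general positive definite ones. The first is approached by rounding a convex relaxation, and the second is attained by paying a quarter of the reward.

We have not determined the threshold for separable costs of degree $p\ne2$, or for general homogeneous costs of degree $p<2$. Our hard instances for separable costs have height two, so partition polymatroids may admit a factor above $\gs$. It would also be useful to know which of these guarantees survive when outcome probabilities depend nonlinearly on effort.

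\appendix

\section{Omitted proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
We first recall the first-order inequality used in~\cite{KLW26}. The function $|x|:=c(x)^{1/p}$ is the gauge of the convex set $\{c\le1\}$, so it is convex. Let $x$ maximize $\ell-c$ over $K$ for an affine function $\ell$, and let $z\in K$. Comparing $x$ with $x+\sigma(z-x)$ gives $\sigma(\ell(z)-\ell(x))\le(|x|+\sigma(|z|-|x|))^p-|x|^p$ for $\sigma\in(0,1]$. Dividing by $\sigma$ and letting $\sigma\downarrow0$, we get
\begin{equation}\label{eq:focp}
\ell(z)-\ell(x)\le p\,|x|^{p-1}\bigl(|z|-|x|\bigr).
\end{equation}

Let $y$ be a best response to a contract $t$. Applying \eqref{eq:focp} at $y$ with $z=0$ gives $t^\top q(y)\ge t^\top q(0)+p|y|^p$, so $\UP(t)\le r(y)-p|y|^p$. Let $x$ be any best response to $\alpha_pv$. The maximum of $X^{p-1}(|y|-X)$ over $X\ge0$ is $\alpha_p|y|^p$, so \eqref{eq:focp} with $z=y$ gives $r(y)-r(x)\le p|y|^p$. Hence $r(x)\ge\UP(t)$ for every $t$, and $(1-\alpha_p)r(x)\ge(1-\alpha_p)\OPT$.

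For the second claim, let $K=[0,1]^2$ and $c(x)=(\beta x_1^2+x_2^2)/2$. Let the first two outcomes have the probabilities $x_1/2$ and $x_2/2$, and let $v=(1,2,0)$. The share $\alpha$ induces $x_2=\alpha$, so it earns at most $(1-\alpha)(1/2+\alpha)\le9/16$. The contract $(2\beta,1,0)$ induces $(1,1/2)$ and earns $3/4-\beta$. The ratio of these two numbers tends to $3/4$ as $\beta\downarrow0$.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:alg}}\label{app:alg}

\subsection{The relaxation and its rounding}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Let $t$ be a contract with best response $y$, and write $\ell(x):=t^\top q(x)=\ell(0)+\pi^\top x$. Put $R:=\ell(y)-\|y\|^2$. Then $(y,t,R)$ has the objective value $\UP(t)$, and \eqref{eq:foc} says that $\ell(x)-\ip{y}{x}\le R$ on $K$.

For the lower bound, let $S:=\{e:y_e>0\}$. For $e\in S$, the agent could decrease $y_e$, as $K$ is down-closed, so $(Qy)_e\le\pi_e$. For $e\notin S$, we have $(Qy)_e=\sum_{e'\ne e}Q_{ee'}y_{e'}\le0$. Given $x\in K$, let $x'\in K$ arise from $x$ by setting the coordinates in $S$ to zero. Since $\ell(x')\ge0$,
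\[
\ip{y}{x}=\sum_e(Qy)_ex_e\le\sum_{e\in S}\pi_ex_e=\ell(x)-\ell(x')\le\ell(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The action $y$ is feasible in \eqref{eq:cover} for every $\lambda\in[0,1]$, so $\xi\le Y$. The feasible pairs $(x,\lambda)$ form a convex set, so $\xi$ is convex. It is nondecreasing because $q(y)\ge0$. The lower bound of \eqref{eq:relax} at $y$ and its upper bound at $x_\lambda$ give
\[
\lambda Y^2\le\lambda\,t^\top q(y)\le t^\top q(x_\lambda)\le\ip{y}{x_\lambda}+R\le Y\xi(\lambda)+R,
\]
where the second step uses $t\ge0$. This proves \eqref{eq:profile}.

Now let $\lambda<1$. The point $x_\lambda$ minimizes $c$ subject to finitely many linear constraints. So there are multipliers $s\in\R^\Omega_{\ge0}$ for the constraints $q(x)\ge\lambda q(y)$ such that $x_\lambda$ maximizes $s^\top q(x)-c(x)$ over $K$ and $s^\top q(x_\lambda)=\lambda\,s^\top q(y)$. Thus $s$ is a contract that induces $x_\lambda$. For $\lambda'\in(\lambda,1]$, the agent does not prefer $x_{\lambda'}$, so
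\[
\tfrac12\xi(\lambda')^2-\tfrac12\xi(\lambda)^2\ge s^\top\bigl(q(x_{\lambda'})-q(x_\lambda)\bigr)\ge(\lambda'-\lambda)\,s^\top q(y).
\]
Letting $\lambda'\downarrow\lambda$ gives $s^\top q(y)\le\xi(\lambda)\xi'(\lambda)$. The expected payment is therefore at most $\lambda\xi(\lambda)\xi'(\lambda)$. The expected reward is $v^\top q(x_\lambda)\ge\lambda M$, as $v\ge0$.
\end{proof}

\subsection{The one-dimensional problem}

We use the identity
\begin{equation}\label{eq:kappa}
\max_{X\in\R}\ \bigl(\tfrac12X^2+kX(Y-X)\bigr)=\kappa Y^2,\qquad\text{attained at }X=\frac{kY}{2k-1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:extremal}]
Let $L$ be the supremum in the statement, and let $\xi_i:=\xi(\lambda_i)$. On $[\lambda_0,\lambda_1]$ we have $M-L/\lambda\le\xi(\lambda)\xi'(\lambda)$. The convex function $\xi$ is Lipschitz on this interval, so integration gives
\[
M(\lambda_1-\lambda_0)-L\ln(\lambda_1/\lambda_0)\le\tfrac12\xi_1^2-\tfrac12\xi_0^2.
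\]
By convexity, $(1-\lambda_1)\xi'(\lambda_1)\le\xi(1)-\xi_1\le Y-\xi_1$, and hence
\[
(1-\lambda_1)(M-L/\lambda_1)\le\xi_1(Y-\xi_1).
\]
Adding $k$ times the second inequality to the first and using \eqref{eq:kappa}, we get $BM-\Lambda L\le\kappa Y^2-\xi_0^2/2$. By \eqref{eq:profile},
\[
\tfrac12\xi_0^2\ge BY\xi_0-\tfrac12B^2Y^2\ge\bigl(B\lambda_0-\tfrac12B^2\bigr)Y^2-BR.
\]
Together with admissibility, this gives
\[
BM-\Lambda L\le\bigl(\kappa+\tfrac12B^2-B\lambda_0\bigr)Y^2+BR\le B(Y^2+R).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:attained}
We have $\gs>0.8237$, and $\gs$ is attained by an admissible triple with $1/200<\lambda_0<\lambda_1<1$.
\end{lemma}

\begin{proof}
The triple $(0.6804,\,0.888,\,1.45)$ has $B=0.37$ and $\kappa+B^2/2<0.62174<B(1+\lambda_0)$, so it is admissible. It has $\Lambda<0.44918$, which gives $\gs>0.8237$.

Next we show that the supremum is attained. We always have $\kappa\ge1/2$. An admissible triple satisfies $\kappa\le2B-B^2/2$, so $1/4\le B\le4$ and $\kappa\le2$. The last bound confines $k$ to a compact subinterval of $(1/2,\infty)$. Moreover, $\Lambda\ge B/\lambda_1$, since $\ln(\lambda_1/\lambda_0)\ge(\lambda_1-\lambda_0)/\lambda_1$. If $B/\Lambda\ge0.82$, then $\lambda_1\ge0.82$ and $\ln(\lambda_1/\lambda_0)\le\Lambda<5$, so $\lambda_0\ge0.82e^{-5}>1/200$. The admissible triples with $B/\Lambda\ge0.82$ thus form a compact set, on which $B/\Lambda$ is continuous.

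Finally, we exclude the two boundary cases. If $\lambda_1=1$, then $B=1-\lambda_0$, and admissibility gives $1/2+B^2/2\le B(2-B)$, so $B\ge1/3$. The ratio $B/\Lambda=B/(-\ln(1-B))$ decreases in $B$, so it is at most $1/(3\ln\frac32)<0.823$. If $\lambda_0=\lambda_1=\lambda<1$, then $B/\Lambda=\lambda$. Dividing the admissibility condition by $k$ and writing $z:=2k-1$ gives
\[
1-\lambda^2\ \ge\ \frac14+\frac1{4z}+\frac{(z+1)(1-\lambda)^2}{4}\ \ge\ \frac{(2-\lambda)^2}{4},
\]
where we used $1/z+z(1-\lambda)^2\ge2(1-\lambda)$. Hence $\lambda\le4/5$.
\end{proof}

\subsection{The algorithm}

We use the following facts from~\cite[Chs.~4--6]{GLS88}. For rational polyhedra described by inequalities of polynomial bit length, separation and linear optimization are polynomially equivalent. For a polytope, either oracle allows us to compute the affine hull and a relative interior point, and then to minimize a rational convex quadratic function up to an error $\delta$ in time polynomial in the input size and $\log(1/\delta)$. The usual rounding argument makes this exact.

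\begin{lemma}\label{lem:qp}
Let $P$ be a nonempty rational polytope in variables $(z,w)$ with a linear optimization oracle. The sum of a rational positive definite quadratic form in $z$ and a rational linear function of $(z,w)$ can be minimized exactly over $P$ in polynomial time.
\end{lemma}

\begin{proof}
All minimizers have the same part $z^\star$, by strict convexity in $z$. A minimizer in the relative interior of a face also minimizes over the affine hull of that face. The minimizers over this affine hull again have the part $z^\star$, and they are described by a linear system of polynomial size. So $z^\star$ has polynomial bit length. By strong convexity in $z$, an approximate minimizer with polynomially many bits of accuracy determines $z^\star$ through continued fractions. A linear program then gives $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first bound the running time. It suffices to impose the constraints of \eqref{eq:relax} at the vertices of $K$, and they are separated by minimizing and maximizing an affine function over $K$. They imply $R\ge0$. We may add $R\le\max_ov_o$, since $(0,0,0)$ is feasible and has a nonnegative value. The projection of the feasible set to $(y,R)$ is then a polytope with a linear optimization oracle and vertices of polynomial bit length. So Lemma~\ref{lem:qp} gives an optimal $y$, and it also gives each $x_\lambda$. By \eqref{eq:foc}, the cheapest contract that induces $x_\lambda$ solves the linear program
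\[
\min\bigl\{s^\top q(x_\lambda):s\ge0,\ s^\top(q(x)-q(x_\lambda))\le\ip{x_\lambda}{x-x_\lambda}\text{ for all }x\in K\bigr\}.
\]
This program is feasible by Lemma~\ref{lem:cover}, and it is separated by linear optimization over $K$.

By Lemma~\ref{lem:cover}, the contract computed for $\lambda$ earns at least $u(\lambda)$. As $u(0)=0$, we may assume $\OPT>0$. Lemmas~\ref{lem:relax} and~\ref{lem:extremal}, with the triple of Lemma~\ref{lem:attained}, give $\sup_{[\lambda_0,\lambda_1]}u\ge\gs\OPT$. Let $\lambda\in[\lambda_0,\lambda_1]$ with $u(\lambda)\ge0$, and let $\hat\lambda:=\lfloor J\lambda\rfloor/J$. Since $\lambda>1/200$, we have $\hat\lambda\ge(1-\varepsilon)\lambda$. Since $\xi\xi'$ is nondecreasing, $u(\hat\lambda)\ge(1-\varepsilon)u(\lambda)$. The returned contract therefore earns at least $(1-\varepsilon)\gs\OPT\ge(\gs-\varepsilon)\OPT$.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:hard}}\label{app:hard}

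We give the reduction first, then construct the extremal function, and finally turn this function into a gadget.

\subsection{The reduction}

An instance of \emph{Label Cover} consists of a bipartite graph with sides $V_1,V_2$, in which all vertices of a side have the same positive degree, alphabets $\Sigma_1,\Sigma_2$, and a map $\varphi_{ab}\colon\Sigma_1\to\Sigma_2$ for every edge $ab$ with $a\in V_1$ and $b\in V_2$. A labeling \emph{satisfies} $ab$ if $\varphi_{ab}$ maps the label of $a$ to the label of $b$. We use the following consequence of the PCP theorem and parallel repetition.

\begin{theorem}[\cite{ALMSS98,Raz98}; see \cite{Fei98} for regularity]\label{thm:lc}
For every $\varsigma>0$ there are alphabets $\Sigma_1,\Sigma_2$ for which it is NP-hard to distinguish instances of Label Cover in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\varsigma$ of the edges.
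\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
We may assume that $\varepsilon<1$ is rational.

\emph{Constants.}
The maximizer $x(\pi)$ is unique and $K_0$ is compact, so $U_0$ is continuous. We have $U_0(\alpha m)\le\Lin$ for all $\alpha\ge0$, because $U_0(\alpha m)\le0=U_0(m)$ for $\alpha\ge1$. As $\Mix>0$, some $x^\circ\in K_0$ has $m^\top x^\circ>0$. Put
\[
\mu:=\|m\|_1+1,\qquad\eta:=\frac{\varepsilon}{1+4\mu},\qquad h:=\frac\mu\eta,\qquad\alpha^\circ:=\frac{\mu+c_0(x^\circ)}{m^\top x^\circ}.
\]
By compactness, there is a rational $\delta\in(0,1)$ such that
\begin{equation}\label{eq:cont}
U_0(\pi)\le\Lin+\eta\quad\text{whenever }\|\pi-\alpha m\|_2\le2\delta\text{ for some }\alpha\in[0,\alpha^\circ+\bar\alpha h/\eta].
\end{equation}
Choose $\theta>0$ with $\theta\,(h/\eta)\max_l\|\pi^l\|_2^2\le\eta\delta^2$, and apply Theorem~\ref{thm:lc} with $\varsigma:=\eta^2\theta/h$. All these constants are fixed before the alphabets.

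\emph{Activities.}
There is a copy $(a,\chi)$ of $(K_0,c_0)$ for every $a\in V_1$ and every map $\chi\colon\Sigma_1\to\{1,\dots,d\}$, so $N:=|V_1|\,d^{|\Sigma_1|}$. For every $b\in V_2$ and $j\in\Sigma_2$, there is a group of \emph{guard} activities $(a,b,j)$, one for each neighbor $a$ of $b$. Each group shares the capacity $1/(|V_2||\Sigma_2|)$, and each guard $e$ has the cost $x_e^p/p$. The total effort of the guards is at most $1$, and so is their total cost.

\emph{Outcomes.}
The outcomes are failure, success, and a \emph{signal} $(a,i)$ for every $a\in V_1$ and $i\in\Sigma_1$. Activities produce success and signals at the following rates, and all other rates are zero.
\begin{itemize}
\item Activity $e$ of the copy $(a,\chi)$ produces success at the rate $m_e$ and each signal $(a,i)$ at the rate $\pi^{\chi(i)}_e$.
\item The guard $(a,b,j)$ produces each signal $(a,i)$ with $\varphi_{ab}(i)=j$ at the rate $\eta N|\Sigma_2|$.
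\end{itemize}
Let $S$ be the sum of all rates, and let $\omega:=\delta/(2N\mu S)$. The probability of an outcome other than failure is $\omega$ times the sum, over all activities, of rate times effort. Failure has the remaining probability, which is at least $1-\omega S\ge1/2$. Success has the reward $1/\omega$, and all other outcomes have the reward $0$. So a copy with effort $x$ contributes $m^\top x$ to the expected reward. The construction takes polynomial time.

\emph{Prices.}
For a contract $t$, let $\alpha:=\omega t_{\mathrm{success}}$ and $\tau_{ai}:=\omega t_{(a,i)}$, and put
\[
z_a:=\sum_i\tau_{ai},\qquad
H_{bj}:=\max_{a:\,ab\text{ an edge}}\ \sum_{i:\,\varphi_{ab}(i)=j}\tau_{ai},\qquad
H_b:=\sum_jH_{bj},\qquad
\bar H:=\frac1{|V_2|}\sum_bH_b.
\]
The largest expected payment that the guards can collect from signals is $\eta N\bar H$. The whole expected payment is $t_{\mathrm{failure}}$ plus a linear function of the efforts, whose coefficients on the copy $(a,\chi)$ are
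\begin{equation}\label{eq:price}
\pi^{a,\chi}=\alpha m+\sum_i\tau_{ai}\,\pi^{\chi(i)}-\zeta^{a,\chi}.
\end{equation}
Here $\zeta^{a,\chi}\ge0$ accounts for the reduced probability of failure, and $\|\zeta^{a,\chi}\|_1\le\omega S\,t_{\mathrm{failure}}$. The agent's problem decomposes over the summands, so the agent chooses $x(\pi^{a,\chi})$ in this copy. If $x^G$ is the action that keeps only the guard efforts of the best response, then
\begin{equation}\label{eq:decomp}
\UP(t)=\sum_{a,\chi}U_0(\pi^{a,\chi})-t^\top q(x^G).
\end{equation}

\emph{Yes-instances.}
Take a labeling that satisfies all edges, and let $i(a)$ be the label of $a$. Set $\tau_{a,i(a)}:=1$ for all $a$, and pay nothing for any other outcome. Then $\pi^{a,\chi}=\pi^{\chi(i(a))}$, so the sum in \eqref{eq:decomp} is $N\cdot\Mix$. Moreover, $H_{bj}$ is $1$ if $j$ is the label of $b$ and $0$ otherwise, so $\bar H=1$. Hence $\OPT\ge N(\Mix-\eta)\ge N(\Mix-\varepsilon)$.

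\emph{No-instances.}
Let $t$ be a contract. As $\Lin\ge0$, we may assume $\UP(t)>0$. The expected reward is at most $N(\mu-1)$, so the same bound holds for the expected payment and for the agent's utility. This has three consequences.
\begin{itemize}
\item Failure has probability at least $1/2$, so $t_{\mathrm{failure}}\le2N\mu$ and $\|\zeta^{a,\chi}\|_1\le\delta$.
\item The agent could choose $x^\circ$ in every copy, so $\alpha\,m^\top x^\circ-c_0(x^\circ)\le\mu$, that is, $\alpha\le\alpha^\circ$.
\item The agent could use only the guards, so $\eta N\bar H-1\le N(\mu-1)$, and hence $\bar H\le h$.
\end{itemize}
Every edge $ab$ satisfies $z_a\le H_b$. By regularity, the average of the $z_a$ is at most $h$, so $z_a>h/\eta$ for at most a fraction $\eta$ of $V_1$.

Call $a$ \emph{heavy} if $\tau_{ai}>\theta$ for some $i$. We claim that at most a fraction $2\eta$ of $V_1$ is heavy. Give each heavy vertex such a label $i$. Give each $b\in V_2$ a uniformly random label from the list $\{j:H_{bj}>\theta\}$, which has at most $H_b/\theta$ entries. Vertices that receive no label in this way are labeled arbitrarily. If $a$ is heavy with label $i$ and $ab$ is an edge, then $\varphi_{ab}(i)$ is on the list of $b$. At most a fraction $\eta$ of $V_2$ has $H_b>h/\eta$. So if the claim failed, more than a fraction $\eta$ of the edges would each be satisfied with probability at least $\eta\theta/h$. Some labeling would then satisfy more than a fraction $\varsigma$ of the edges, a contradiction.

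Thus all but a fraction $3\eta$ of the vertices $a\in V_1$ are not heavy and have $z_a\le h/\eta$. Fix such a vertex and draw $\chi$ uniformly. The vectors $\pi^{\chi(i)}$ are independent with mean $\bar\alpha m$, and $\sum_i\tau_{ai}^2\le\theta h/\eta$. Therefore
\[
\mathbb{E}\,\Bigl\|\sum_i\tau_{ai}\,\pi^{\chi(i)}-z_a\bar\alpha m\Bigr\|_2^2\ \le\ \max_l\|\pi^l\|_2^2\sum_i\tau_{ai}^2\ \le\ \eta\delta^2.
\]
By Markov's inequality and \eqref{eq:price}, with probability at least $1-\eta$ the vector $\pi^{a,\chi}$ is within distance $2\delta$ of $(\alpha+z_a\bar\alpha)m$. By \eqref{eq:cont}, all but a fraction $4\eta$ of the copies thus have $U_0(\pi^{a,\chi})\le\Lin+\eta$. Every copy has $U_0(\pi^{a,\chi})\le\|m\|_1+\delta\le\mu$. As $t^\top q(x^G)\ge0$, equation \eqref{eq:decomp} gives $\UP(t)\le N(\Lin+\eta+4\eta\mu)=N(\Lin+\varepsilon)$.
\end{proof}

\subsection{The extremal function}

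Equality in the proof of Lemma~\ref{lem:extremal} requires $u$ to be constant between $\lambda_0$ and $\lambda_1$ and $\xi$ to be affine on $[\lambda_1,1]$. The next lemma constructs functions of this shape.

\begin{lemma}\label{lem:shape}
Let $0<\lambda_0<\lambda_1<1$ and $X\in(0,1)$, and put
\[
\sigma:=\frac{1-X}{1-\lambda_1},\qquad L:=\lambda_1^2\sigma^2,\qquad M:=\frac L{\lambda_1}+X\sigma.
\]
Suppose that $M>L/\lambda_0$ and $X^2>2\int_{\lambda_0}^{\lambda_1}(M-L/s)\,ds$. Define $\xi>0$ on $[\lambda_0,\lambda_1]$ by
\[
\xi(\lambda)^2=X^2-2\int_\lambda^{\lambda_1}(M-L/s)\,ds.
\]
Extend $\xi$ to $[0,1]$ by its tangents at $\lambda_0$ and $\lambda_1$, replacing negative values by $0$. Then $\xi$ is convex, $\xi(1)=1$, the function $C:=\xi^2/2$ is continuously differentiable, and $\lambda(M-C'(\lambda))\le L$ on $[0,1]$.
\end{lemma}

\begin{proof}
On $[\lambda_0,\lambda_1]$ we have $\xi\xi'=M-L/\lambda>0$, so the last claim holds there with equality. Also $\xi'(\lambda_1)=\sigma$, which gives $\xi(1)=1$. The only possible kink of $\xi$ is at a zero, so $C$ is continuously differentiable.

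To prove convexity, let $w(\lambda):=\lambda\xi'(\lambda)>0$ on $[\lambda_0,\lambda_1]$. Differentiation gives $\xi\xi''=(L-w^2)/\lambda^2$. Hence $w'=\xi'+\lambda\xi''>0$ wherever $w=\sqrt L$, and $w(\lambda_1)=\sqrt L$. If $w$ exceeded $\sqrt L$ somewhere, then at the next point with $w=\sqrt L$ we would have $w'\le0$. So $w\le\sqrt L$ and $\xi''\ge0$. The extension preserves convexity.

Finally, let $T_i$ be the tangent at $\lambda_i$, and let $u_i(\lambda):=\lambda(M-\xi'(\lambda_i)T_i(\lambda))$. This is a concave quadratic with $u_i(\lambda_i)=L$ and $u_i'(\lambda_i)=(L-w(\lambda_i)^2)/\lambda_i$. The derivative is nonnegative for $i=0$ and zero for $i=1$. So $u_0\le L$ on $[0,\lambda_0]$ and $u_1\le L$ on $[\lambda_1,1]$. On these intervals, $\lambda(M-C'(\lambda))$ equals $u_i(\lambda)$, except where $T_0<0$. There it is $\lambda M\le u_0(\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
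We obtain the parameters of Lemma~\ref{lem:shape} from the optimality conditions of a triple $(\lambda_0,\lambda_1,k)$ as in Lemma~\ref{lem:attained}. On the open set given by $0<\lambda_0<\lambda_1<1$ and $k>1/2$, this triple maximizes $B-\gs\Lambda$ subject to $\Phi:=\kappa+B^2/2-B(1+\lambda_0)\le0$, and the maximum is $0$. By the Fritz John conditions, there are $T,\nu\ge0$, not both zero, with
\[
T\,\nabla(B-\gs\Lambda)=\nu\,\nabla\Phi,\qquad\nu\,\Phi=0.
\]
If $\nu=0$, the derivatives in $\lambda_0$ and $k$ give $\lambda_0=\gs=\lambda_1$, a contradiction. So we may take $\nu=1$, and $\Phi=0$. Put
\[
R:=\lambda_0-B,\qquad M:=T+1+R,\qquad L:=\gs T,\qquad X:=\frac k{2k-1}.
\]
As $d\kappa/dk=X(1-X)$, the condition reads $M\,dB-L\,d\Lambda=X(1-X)\,dk-B\,d\lambda_0$. Its components in $\lambda_0$, $k$, and $\lambda_1$ are
\begin{equation}\label{eq:kkt}
M-\frac L{\lambda_0}=B,\qquad
(1-\lambda_1)\Bigl(M-\frac L{\lambda_1}\Bigr)=X(1-X),\qquad
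M-\frac L{\lambda_1}=k\Bigl(M-\frac L{\lambda_1^2}\Bigr).
\end{equation}

We now check the hypotheses of Lemma~\ref{lem:shape}. The first equation gives $M-L/\lambda_1\ge M-L/\lambda_0>0$. So the second gives $X\in(0,1)$ and $M=L/\lambda_1+X\sigma$, where $\sigma:=(1-X)/(1-\lambda_1)$. The third becomes $(k-1)X\sigma=kL(1-\lambda_1)/\lambda_1^2$. Since $(k-1)X/k=1-X=\sigma(1-\lambda_1)$, it says $L=\lambda_1^2\sigma^2$. In particular, $T>0$, so $M>1+R$ and $L=\gs(M-1-R)$.

For the last hypothesis, we compute $MB-L\Lambda$ in two ways. From $L\Lambda=TB$, $\Phi=0$, and \eqref{eq:kappa},
\[
MB-L\Lambda=B(1+\lambda_0)-B^2=\kappa-\tfrac12B^2=\tfrac12X^2+kX(1-X)-\tfrac12B^2.
\]
From the definitions of $B$ and $\Lambda$ and the second equation of \eqref{eq:kkt},
\[
MB-L\Lambda=\int_{\lambda_0}^{\lambda_1}(M-L/s)\,ds+kX(1-X).
\]
So $X^2-2\int_{\lambda_0}^{\lambda_1}(M-L/s)\,ds=B^2>0$.

Lemma~\ref{lem:shape} now gives a convex function $\xi$ with $\xi(\lambda_0)=B$, and $\xi'(\lambda_0)=1$ by \eqref{eq:kkt}. Its tangent at $\lambda_0$ is $\lambda-R$. Convexity gives $1=\xi(1)\ge1-R$, so $0\le R<\lambda_0$. Hence $\xi$ vanishes on $[0,R]$ and has slope at least $1$ afterwards. The other claims are part of Lemma~\ref{lem:shape}.
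\end{proof}

\begin{lemma}\label{lem:numeric}
We have $\gs<0.8238$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:shape} with $\lambda_0=0.678$, $\lambda_1=95/107$, and $X=0.76$. Then $\sigma=2.14$, $L=3.61$, and $M=5.6924$. The hypotheses hold, as $M-L/\lambda_0=0.367916\ldots$ and $\xi(\lambda_0)^2=0.135411\ldots$. These values give $\xi(\lambda_0)>0.36798$ and $0.9998<\xi'(\lambda_0)<1$. The tangent at $\lambda_0$ shows that $\xi(\lambda)\ge\lambda-0.3101$ on $[0,1]$. By Lemma~\ref{lem:extremal} with $Y=1$, $R=0.3101$, and the triple of Lemma~\ref{lem:attained}, we get $\gs\le3.61/4.3823<0.8238$.
\end{proof}

\subsection{The laminar gadget}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $R$, $M$, $\xi$, and $C$ be as in Proposition~\ref{prop:tight}. The function $\xi$ maps $[R,1]$ bijectively onto $[0,1]$. Let $\xi^{-1}$ be the inverse of this restriction, and let $g(s):=\xi^{-1}(s)-s$. Then $g$ is continuous, concave, and nonincreasing, with $g(0)=R$ and $g(1)=0$.

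For $n\ge2$, we define a gadget on the activities $0,\dots,n$ by
\[
K_0:=\Bigl\{x\ge0:\ \sum_{i=0}^nx_i\le1,\ \ x_i\le\frac1n\text{ for }i\ge1\Bigr\},\qquad c_0(x):=\frac12\sum_{i=0}^nx_i^2.
\]
This polymatroid is laminar of height two. The activities $i\ge1$ together cost at most $1/(2n)$. For $i=1,\dots,n$, choose a rational $w_i\ge0$ within $1/n$ of
\[
n\Bigl(g\bigl(1-\tfrac in\bigr)-g\bigl(1-\tfrac{i-1}n\bigr)\Bigr).
\]
Choose positive rationals $M_n\to M$, and let $m:=M_n(1,w_1,\dots,w_n)$. There are $d:=n$ price vectors. One is $(1,nw_1,\dots,nw_n)$, and the others are $(1,0,\dots,0)$. Their average is $m/M_n$, as required.

Let $g_n(s):=\max\{\sum_{i\ge1}w_ix_i:x\in K_0,\ x_0=s\}$. The unrounded weights are nonincreasing in $i$, as $g$ is concave. For them, filling the activities in order shows that this maximum is the linear interpolation of $g$ at the multiples of $1/n$. Rounding changes it by at most $1/n$. So $g_n\to g$ uniformly.

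We first bound the mixed value. The prices $(1,0,\dots,0)$ induce the action $(1,0,\dots,0)$ and earn $M_n-1$. Under the remaining price vector, the payment is at most $1+ng_n(0)$. Hence
\[
\Mix\ \ge\ \Bigl(1-\frac1n\Bigr)(M_n-1)-\frac1n-g_n(0),
\]
and the right-hand side tends to $M-1-R>0$.

Next we show that $\limsup_n\Lin\le\gs(M-1-R)$. Let the share $a_n$ attain $\Lin$, let $x^n$ be the response to it, and let $\lambda^n:=m^\top x^n/M_n\le x^n_0+g_n(x^n_0)$. Pass to a subsequence along which $\Lin$ tends to its limit superior and $(a_n,x^n_0,\lambda^n)$ converges to some $(a,s,\lambda)$. Then $\lambda\le\xi^{-1}(s)\le1$, so $s\ge\xi(\lambda)$. For $\lambda'\in[0,1]$, the agent could choose $x_0=\xi(\lambda')$ and fill the other activities optimally. Therefore
\[
a_nM_n\lambda^n-\tfrac12(x_0^n)^2\ \ge\ a_nM_n\bigl(\xi(\lambda')+g_n(\xi(\lambda'))\bigr)-C(\lambda')-\frac1{2n}.
\]
As $\xi(\lambda')+g(\xi(\lambda'))=\max\{\lambda',R\}$, taking limits gives $aM\lambda-C(\lambda)\ge aM\lambda'-C(\lambda')$ for all $\lambda'\in[0,1]$. So $\lambda=0$ or $aM\ge C'(\lambda)$. In both cases,
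\[
\limsup_n\Lin=(1-a)M\lambda\le\lambda\bigl(M-C'(\lambda)\bigr)\le\gs(M-1-R).
\]

Fix $n$ with $\Mix>0$ and $\Lin/\Mix<\gs+\varepsilon/2$. Theorem~\ref{thm:gadget}, with $p=2$ and a small enough error, shows that approximating $\OPT$ within $\gs+\varepsilon$ is NP-hard. Its instances are laminar of height two and have the cost $\frac12\sum_ex_e^2$. Finally, the utility of a rational contract can be evaluated in polynomial time by Lemma~\ref{lem:qp}. So an algorithm that finds $(\gs+\varepsilon)$-optimal contracts would distinguish the two cases.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:subst}}\label{app:subst}

\begin{proof}[Proof of Theorem~\ref{thm:subst}]
Put
\[
s:=\alpha_p^{1/(p-1)}=\Bigl(1-\frac1p\Bigr)p^{-1/(p-1)},\qquad F:=\frac{1-p\alpha_p}{(p-1)\alpha_p}\,s.
\]
Then $F>0$, as $p\alpha_p=(1-1/p)^{p-1}<1$. For $p\ge2$, the function $\psi(\alpha):=(1-\alpha)(F+\alpha^{1/(p-1)})$ is concave on $[0,1]$. Its derivative vanishes at $\alpha_p$ by the choice of $F$, so its maximum is $(1-\alpha_p)(F+s)$.

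Choose positive rationals $F_n\le F$ with $F_n\to F$, and let $\beta:=F_n/(pn)$. The gadget has the activities $0,\dots,n$, the action set $K_0:=[0,1]^{n+1}$, the rewards $m:=(F_n,1,\dots,1)$, and the strictly convex cost
\[
c_0(x):=\frac1p\,(x_1+\dots+x_n)^p+\frac\beta p\sum_{i=0}^nx_i^p.
\]
For $l=1,\dots,n$, the vector $\pi^l$ puts the price $\beta$ on activity $0$, the price $1/p$ on activity $l$, and $0$ elsewhere. The average of these vectors is $m/(pn)$.

The response to $\pi^l$ has $x_0=1$ and $x_l=(p(1+\beta))^{-1/(p-1)}$, and it is zero elsewhere. So
\[
\Mix=F_n-\beta+\Bigl(1-\frac1p\Bigr)\bigl(p(1+\beta)\bigr)^{-1/(p-1)},
\]
which tends to $F+s$. Under the prices $\alpha m$, every activity $i\ge1$ with positive effort has marginal cost at most $\alpha$, so $(x_1+\dots+x_n)^{p-1}\le\alpha$. Hence $U_0(\alpha m)\le\psi(\alpha)$ for $\alpha\in[0,1]$, and $\Lin\le(1-\alpha_p)(F+s)$.

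The first claim follows from Theorem~\ref{thm:gadget} for a large fixed $n$. The resulting polymatroid is a partition polymatroid, and the cost is a homogeneous polynomial of degree $p$ that is strictly convex on $\R^E_{\ge0}$. For $p=2$ it is a positive definite quadratic form, and Lemma~\ref{lem:qp} evaluates contracts as in the proof of Theorem~\ref{thm:hard}.
\end{proof}

\section*{AI methodology}
The results and the text of this paper were produced by the language model Claude (Anthropic). The proofs and the numerical evaluations have not been checked by a proof assistant or other software.

\end{document}
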